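# Dimension Thresholds for Uniform Approximations of High-Dimensional Covariance Matrices, with Applications to the Trace Norm and Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the dimension $d$ may be if all $\ell_1$-bounded bilinear forms of a sample covariance matrix are to be approximated by Gaussian variables at the same time. The model is that of Steland and von Sachs: $d$ linear processes share one innovation sequence, and their coefficients are $O(j^{-\alpha})$ with $3/4<\alpha<1$. For every innovation law with stretched exponential tails and $\log d\le n$, the worst-case coupling error is $(\log d)^{\max(\alpha-1/2,\,2-2\alpha)}\,n^{3/2-2\alpha}$, up to a power of $\log n$. This yields a threshold for $\log d$ with a phase transition at $\alpha=5/6$. Beyond the threshold, the Kolmogorov distance between the maximal deviation and its Gaussian analogue can tend to one. We also find the worst-case estimation error in the maximum norm, up to logarithms. As applications, we obtain an approximation in the scaled trace norm without any constraint on $d$, and one for shrinkage estimators with data-dependent weighting vectors.

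## 1. Introduction

High-dimensional time series are often analyzed through projections, whose sample covariances are bilinear forms $\mathbf v'\widehat{\boldsymbol\Sigma}_n\mathbf w$. Steland and von Sachs [16], building on Kouritzin [9], showed that such a form admits a Gaussian approximation whatever the dimension $d$, provided $\mathbf v$ and $\mathbf w$ are deterministic and $\ell_1$-bounded. In [17] they treated an arbitrary number $L$ of forms, each scaled by $L^{-1/2}$. That scaling controls an average of the $L$ approximation errors.

Simultaneous confidence intervals require control of the largest error. So does any procedure that computes its weighting vectors from the data, such as sparse principal component analysis. Since

$$\sup_{\|\mathbf v\|_1,\|\mathbf w\|_1\le1}|\mathbf v'\mathbf A\mathbf w|=\max_{\nu,\mu}|A_{\nu\mu}|=:\|\mathbf A\|_{\max},\tag{1.1}$$

we are led to ask: *does the approximation remain free of the dimension in the maximum norm, and if not, where does it break down?* A positive answer is conceivable, because all coordinates in the model of [16, 17] are filters of a single scalar noise.

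Known results on maxima do not settle this. Steland [15] obtains Gumbel limits under geometrically decaying coefficients. The couplings of Mies and Steland [11] need summable dependence and allow only polynomially many projections. Chernozhukov, Chetverikov, Kato and Koike [4] prove sharp bounds over rectangles for independent vectors, and Jirak, Peer and Wu [8] extend them to time series with summable physical dependence. Their worst-case range is $\log d=o(n^{1/3})$, and long memory is excluded.

The closest result is due to Zhai, Kolar and Wu [18]. For Gaussian or sub-Gaussian linear processes with coefficients $O(j^{-\alpha})$, $3/4<\alpha<1$, they approximate the law of the maximal deviation when $\log d=o(n^{(4\alpha-3)/(20\alpha-3)})$. This exponent is always below $1/17$. Their model is wider than ours in that the innovations may be vectors.

We show that for a common innovation sequence the threshold is $\log d=n^\gamma$, up to a logarithmic factor, where

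$$\gamma=\begin{cases}\dfrac{4\alpha-3}{4-4\alpha},&3/4<\alpha\le5/6,\\[2ex]\dfrac{4\alpha-3}{2\alpha-1},&5/6\le\alpha<1.\end{cases}\tag{1.2}$$

The exponent increases from $0$ to $1$. At $\alpha=5/6$ it is $1/2$, compared with $1/41$ in [18].

The two branches have different causes. For $\alpha<5/6$, one of the $d$ filters can align with innovations lying about $n\log d$ steps in the past, which inflates its sample variance. For $\alpha>5/6$, the filters first become numerous enough to detect that cross-periodogram ordinates are not Gaussian.

The model is as follows. We observe $\mathbf Y_i=(Y_i^{(1)},\dots,Y_i^{(d)})'$, $1\le i\le n$, with

$$Y_i^{(\nu)}=(c^{(\nu)}*\epsilon)_i=\sum_{j\ge0}c_j^{(\nu)}\epsilon_{i-j}.$$

The dimension and the filters $c^{(\nu)}$ may depend on $n$.

**Assumption (A).** $|c_j^{(\nu)}|\le(j+1)^{-\alpha}$ for all $j$ and $\nu$, where $\alpha=3/4+\theta/2$ and $0<\theta<1/2$.

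**Assumption (B).** The $\epsilon_i$ are i.i.d. with mean $0$ and variance $1$, and $E\exp(|\epsilon_0|^\eta)<\infty$ for some $\eta>0$.

Both are in force throughout. Assumption (A) is that of [17] with the constant normalized. Assumption (B) admits discrete and skewed laws, but it is stronger than the $4+\delta$ moments used there. We do not determine the optimal moment condition or the exact power of the logarithm, and we treat the full sample rather than the partial sum process.

Section 2 establishes the approximations. Section 3 shows that they are sharp. Section 4 deals with the trace norm and shrinkage.

## 2. Uniform large sample approximations for bilinear forms

### 2.1. Definitions and review

Let $n,d\ge3$ and put

$$p=\log d,\qquad\tau=\max(\alpha-\tfrac12,\,2-2\alpha).$$

Then $\theta=2\alpha-3/2$ and $\gamma=\theta/\tau$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $e_0,e_1,\dots$ for the unit sequences. Positive constants $c,C,K$ depend only on $\theta$ and the law of $\epsilon_0$, and may change from line to line.

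For filters $a,b$ define

$$D_\ell(a,b)=\sum_{i=1}^\ell\{(a*\epsilon)_i(b*\epsilon)_i-\langle a,b\rangle\},\qquad Q(a,b)=n^{-1/2}D_n(a,b).$$

With $\widehat{\boldsymbol\Sigma}_n=n^{-1}\sum_{i\le n}\mathbf Y_i\mathbf Y_i'$ and $\boldsymbol\Sigma_n=E\widehat{\boldsymbol\Sigma}_n$, the object of interest is

$$\mathbf Q_n=\sqrt n(\widehat{\boldsymbol\Sigma}_n-\boldsymbol\Sigma_n)=\big(Q(c^{(\nu)},c^{(\mu)})\big)_{\nu,\mu}.$$

Let $\kappa=\operatorname{Var}(\epsilon_0^2)$ and

$$(a\diamond b)_0=\sqrt\kappa\,\langle a,b\rangle,\qquad(a\diamond b)_k=\sum_j(a_jb_{j+k}+a_{j+k}b_j),\quad k\ge1.$$

For i.i.d. standard normal $g_0,g_1,\dots$ put

$$G(a,b)=\sum_{k\ge0}(a\diamond b)_k\,g_k,\qquad\mathbf G=\big(G(c^{(\nu)},c^{(\mu)})\big)_{\nu,\mu}.$$

This Gaussian matrix has the long-run covariances given by Bartlett's formula, as in [16, 17]. The series converge, because filters obeying (A) satisfy

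$$|(a\diamond b)_k|\le C(k+1)^{1-2\alpha}.\tag{2.1}$$

The variable $D_\ell(a,b)$ is the centered quadratic form in $\epsilon$ with matrix $A_{st}=\sum_{i=1}^\ell a_{i-s}b_{i-t}$. Let $\varrho_a(h)=\sum_ja_ja_{j+|h|}$. Computing the Frobenius norm of $A$, and using Young's inequality for $G$, we obtain

$$\operatorname{Var}D_\ell(a,b)\le C\ell\sum_{h\in\mathbb Z}|\varrho_a(h)\varrho_b(h)|,\qquad\operatorname{Var}G(a,b)\le C\|a\|_1^2|b|^2.\tag{2.2}$$

Under (A), (2.1) and (2.2) show that $Q(a,b)$ and $G(a,b)$ have bounded variances. We study

$$\Delta_n=\inf E\|\mathbf Q_n-\mathbf G\|_{\max},$$

where the infimum is over all couplings of $(\epsilon_i)$ and $(g_k)$.

### 2.2. Preliminaries

For a random variable $U$ and a number $u>0$, write $U\preceq_Lu$ if for each $s\ge1$ there is a constant $K_s$ with $\|U\|_{L_s}\le K_s(\log3L)^{K_s}u$. The subscript is omitted when $L=n$. Such bounds can be added and multiplied, and they survive conditional expectations. If $\epsilon^*$ is one plus the largest modulus among $O(L)$ innovations and copies of them, then $\epsilon^*\preceq_L1$ by (B).

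For a seminorm $N$ on a Euclidean space, let $w(N)=EN(Z)$ with $Z$ standard normal. Let $Z'$ be a standard normal vector of any dimension. Anderson's inequality and the equivalence of Gaussian moments give, for every matrix $A$ and vector $x$,

$$\|N(AZ')\|_{L_s}\le C_s\|A\|\,w(N),\qquad N(x)\le2|x|\,w(N).\tag{2.3}$$

If $N$ depends only on the first $m$ coordinates, only the first $m$ rows of $A$ and $x$ count.

We use Pisier's inequality [13, Lemma 7.3]. Let $\sigma,\sigma'$ be independent and uniform on $\{\pm1\}^L$, and let $\sigma^j$ be $\sigma$ with its $j$th sign flipped. For every vector-valued $f$, every seminorm $N$ and $1\le s<\infty$,

$$\|N(f(\sigma)-Ef(\sigma))\|_{L_s}\le C\log(3L)\,\Big\|N\Big(\sum_j\sigma_j'\{f(\sigma^j)-f(\sigma)\}\Big)\Big\|_{L_s},\tag{2.4}$$

with an absolute constant $C$.

### 2.3. Large sample approximations

Let $M\le n/2$. Reading indices modulo $n$, define the circular autocovariances of the innovations,

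$$X_0=\frac1{\sqrt{\kappa n}}\sum_{i=1}^n(\epsilon_i^2-1),\qquad X_k=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i\epsilon_{i+k},\quad1\le k<M.$$

If $\kappa=0$, the coordinate with index $0$ is omitted everywhere.

Our main tool is a single coupling in which the first $m$ lags have relative accuracy $\sqrt{m/n}$, for all $m$ at once and in arbitrary seminorms.

**Theorem 2.1.** *For $1\le m\le M$ let $N_m$ be a seminorm on $\mathbb R^M$ that depends only on the coordinates $k<m$. Then $X$ can be coupled with a standard normal vector $g$ so that*

$$\sum_mEN_m(X-g)\le K(\log n)^K\sum_m\sqrt{m/n}\;w(N_m).$$

The main result is as follows.

**Theorem 2.2.** *For all $n,d\ge3$,*

$$\Delta_n\le K(\log np)^K\big\{p^{1-\alpha}\min(1,p/n)^\theta+p^{2-2\alpha}n^{-\theta}\big\}.$$

*In particular, $\Delta_n\le K(\log n)^Kp^\tau n^{-\theta}$ if $p\le n$. Hence there is a constant $K_0$ such that $\Delta_n\to0$ whenever $\log d\le n^\gamma(\log n)^{-K_0}$.*

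By (1.1), the bound covers weighting vectors in the $\ell_1$ unit ball that depend on the data in any way. The passage to distribution functions costs no further factor involving the dimension.

**Theorem 2.3.** *Let $\|\mathbf v_j\|_1,\|\mathbf w_j\|_1\le1$ and $\operatorname{Var}(\mathbf v_j'\mathbf G\mathbf w_j)\ge\sigma^2>0$ for $j\le L$. Then*

$$\sup_{t\in\mathbb R^L}\big|P(\mathbf v_j'\mathbf Q_n\mathbf w_j\le t_j\ \forall j)-P(\mathbf v_j'\mathbf G\mathbf w_j\le t_j\ \forall j)\big|\le C_\sigma\sqrt{\Delta_n},$$

*where $C_\sigma$ does not depend on $n$, $d$ or $L$.*

Including the pairs $(-\mathbf v_j,\mathbf w_j)$ gives all rectangles. In particular, the theorem applies to the law of $\|\mathbf Q_n\|_{\max}$ if all entries of $\mathbf G$ have variance at least $\sigma^2$.

**Remark 2.1.** For $L$ prescribed pairs in the $\ell_1$ unit ball, the $2L$ projected series again satisfy (A). Thus the scaling factor $L^{-1/2}$ of [17] can be dropped, for arbitrary $d$, when $\log(2L)\le n^\gamma(\log n)^{-K_0}$.

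### 2.4. Proofs

**Lemma 2.1.** *Let $F\in\mathbb R^{L'}$ be a function of independent random elements $\zeta_1,\dots,\zeta_L$, with all moments finite. Let $J$ be the matrix whose $j$th column is the change in $F$ when $\zeta_j$ is replaced by an independent copy $\tilde\zeta_j$. Then*

(a) $\;\|N(F-EF)\|_{L_s}\le C_s\log(3L)\,w(N)\,\big\|\,\|J\|\,\big\|_{L_s}$ *for every seminorm $N$;*

(b) $\;\big\|\,\|F-EF\|_\infty\big\|_{L_s}\le C_s\log(3L)\sqrt{\log3L'}\,\big\|\max_k|J_{k\cdot}|\big\|_{L_s}$.

*Proof.* Let $\zeta_j^\sigma$ be $\zeta_j$ if $\sigma_j=1$ and $\tilde\zeta_j$ otherwise, and put $f(\sigma)=F(\zeta^\sigma)$. For each $\sigma$, the pair $(\zeta^\sigma,\zeta^{-\sigma})$ has the law of $(\zeta,\tilde\zeta)$. Jensen's inequality and (2.4), applied given $(\zeta,\tilde\zeta)$, yield

$$\|N(F-EF)\|_{L_s}\le\|N(f(\sigma)-f(-\sigma))\|_{L_s}\le2C\log(3L)\|N(J\sigma')\|_{L_s}.$$

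By Jensen's inequality, replacing $\sigma'$ by a standard normal vector costs a factor $\sqrt{\pi/2}$. Now condition on $J$. Part (a) follows from (2.3), and (b) from the usual bound for Gaussian maxima. ∎

We call $J$ the *difference matrix* of $F$. Applying (b) on a grid of $O(L)$ frequencies, which suffices by Bernstein's inequality for trigonometric polynomials, gives the Salem–Zygmund type bound

$$\max_I\ |I|^{-1/2}\sup_\omega\Big|\sum_{j\in I}\epsilon_je^{\mathrm ij\omega}\Big|\preceq_L1.\tag{2.5}$$

Here $I$ runs over the subintervals of a fixed range of length $O(L)$. The same holds for independent centered normal variables with bounded variances.

*Proof of Theorem 2.1.* We bound the conditional velocity along a Gaussian interpolation, as in Ledoux, Nourdin and Peccati [10] and, for exchangeable pairs, Bonis [3] and Fang and Koike [7]. Here each lag is interpolated at its own speed.

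**Step 1: interpolation.** Let $N=\sum_mN_m$, and let $Z$ be standard normal and independent of the innovations. By Kantorovich–Rubinstein duality and mollification, it suffices to bound $|Ef(X)-Ef(Z)|$ for smooth $f$ satisfying $|\langle\nabla f(x),y\rangle|\le N(y)$ for all $x,y$.

For $1/n\le t\le n$ define diagonal matrices $R,S,B$ by

$$R_k^2=\frac1{1+(k+1)t},\qquad S_k^2=1-R_k^2,\qquad B_k=\frac{R_k}{S_k}=\frac1{\sqrt{(k+1)t}},$$

and let $U_t=RX+SZ$. Then

$$\dot U_t=\frac1{2t}RS^2(BZ-X).\tag{2.6}$$

Put $\beta=(nt)^{-1/2}\le1$ and $\beta_k=B_k/\sqrt n=\beta/\sqrt{k+1}$. Note that $\sum_k\beta_k^2\preceq\beta^2$, and that $S_k\le\sqrt{mt}$ for $k<m$.

For $x,y\in\mathbb R^n$ let

$$\Gamma(x,y)_k=\frac1{2\sqrt n}\sum_ix_i(y_{i+k}+y_{i-k}),\qquad1\le k<M.$$

This bilinear map is symmetric. If $[x]=\max_j|\sum_ix_ie^{2\pi\mathrm iij/n}|$ denotes the norm of the circulant matrix generated by $x$, then

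$$|\Gamma(x,y)|\le n^{-1/2}[x]\,|y|.\tag{2.7}$$

Write $\eta_j=\tilde\epsilon_j-\epsilon_j$. The $j$th column of the difference matrix of $X$ consists of $(\tilde\epsilon_j^2-\epsilon_j^2)/\sqrt{\kappa n}$ and $2\eta_j\Gamma(\epsilon,e_j)$. By (2.5) and (2.7), this matrix has norm $\preceq1$.

At $t=1/n$ we have $1-R_k\le S_k\le\sqrt{m/n}$ for $k<m$. At $t=n$ we have $1-S_k\le R_k\le n^{-1/2}$. Lemma 2.1(a) and (2.3) therefore give

$$N_m(U_{1/n}-X)+N_m(U_n-Z)\preceq\sqrt{m/n}\,w(N_m).$$

It remains to find $\Psi_t$ with

$$E(\Psi_t\mid U_t)=E(\dot U_t\mid U_t),\qquad N_m(\Psi_t)\preceq t^{-1}\sqrt{m/n}\,w(N_m),\tag{2.8}$$

uniformly in $t$ and $m$. Indeed, then $|\frac d{dt}Ef(U_t)|\le EN(\Psi_t)$, and $\int_{1/n}^ndt/t=2\log n$.

**Step 2: an exact identity.** Let $\epsilon'$ be a further independent copy of $\epsilon$, and put

$$\delta_i=\epsilon_i'-\epsilon_i,\qquad V_{i0}=(\epsilon_i+\epsilon_i')/\sqrt\kappa,\qquad V_{ik}=\epsilon_{i+k}+\epsilon_{i-k}\quad(k\ge1).$$

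Replacing $\epsilon_i$ by $\epsilon_i'$ adds $n^{-1/2}\delta_iV_i$ to $X$. Define

$$h_i=n^{-1/2}\delta_iBV_i,\qquad\lambda_i=\langle h_i,Z\rangle-\tfrac12|h_i|^2,\qquad y_i=\delta_i\tanh(\lambda_i/2).$$

Consider the map that swaps $\epsilon_i$ and $\epsilon_i'$ and sends $Z$ to $Z-h_i$. It is an involution and leaves $U_t$ unchanged. It also preserves the product of the law of $(\epsilon,\epsilon')$ with Lebesgue measure. With $\varphi$ the standard normal density, the weight

$$\varphi(Z)\{1+\tanh(\lambda_i/2)\}=\frac{2\varphi(Z)\varphi(Z-h_i)}{\varphi(Z)+\varphi(Z-h_i)}$$

is invariant as well. This is the detailed balance property of Barker's acceptance rule [1]. Consequently,

$$E\big(\phi\cdot\{1+\tanh(\lambda_i/2)\}\mid U_t\big)=0\tag{2.9}$$

for every integrable $\phi=\phi(\epsilon,\epsilon_i')$ that changes sign under the swap.

Take $\phi=\delta_iV_{ik}$ and sum over $i$. Averaging $n^{-1/2}\sum_i\delta_iV_{ik}$ over $\epsilon'$ gives $-X_0$ for $k=0$ and $-2X_k$ for $k\ge1$. Hence

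$$E(X\mid U_t)=E(F\mid U_t),\qquad F_0=n^{-1/2}\sum_iy_iV_{i0},\quad F_k=\Gamma(y,\epsilon)_k\quad(k\ge1).\tag{2.10}$$

Given the innovations, $\langle h_i,Z\rangle$ is normal with standard deviation $|h_i|$, and $\max_i|h_i|\preceq\beta$. Thus

$$\max_i|\lambda_i|\preceq\beta,\qquad\max_i|y_i|\preceq\beta.\tag{2.11}$$

**Step 3: the mean of $F$ given $Z$.** Write $E^Z=E(\cdot\mid Z)$. By cyclic symmetry we may fix $i$ and suppress it. Let

$$\rho=\tfrac12E^Z\{\delta^2\operatorname{sech}^2(\lambda/2)\}.$$

Since $E\delta^2=2$, (2.11) gives $1-\rho\preceq\beta$. We claim that

$$E^ZF=\rho BZ+B^2r,\qquad r_k\preceq n^{-1/2}\ \text{ uniformly in }k.\tag{2.12}$$

Let $k\ge1$, so that $E^ZF_k=\frac{\sqrt n}2E^Z\{\delta V_k\tanh(\lambda/2)\}$. The contribution of coordinate $k$ to $\lambda$ is

$$\lambda^{(k)}=\delta V_k\beta_kZ_k-\tfrac12\delta^2V_k^2\beta_k^2\preceq\beta_k.$$

Given $Z$, the variable $V_k$ is independent of $(\delta,\lambda-\lambda^{(k)})$, because all lags are below $n/2$. It has mean $0$ and variance $2$. Expand $\tanh$ around $(\lambda-\lambda^{(k)})/2$. The constant term contributes nothing, so up to errors $\preceq\beta_k^2$,

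$$E^Z\{\delta V_k\tanh(\lambda/2)\}=\beta_kZ_k\,E^Z\{\delta^2\operatorname{sech}^2((\lambda-\lambda^{(k)})/2)\}=2\rho\beta_kZ_k.$$

As $\sqrt n\beta_k^2=B_k^2/\sqrt n$, this proves (2.12) for $k\ge1$.

For $k=0$ use $|\tanh x-x|\le x^2$, $E(\delta V_0)^2=2$ and $E(\delta^2V_0V_k)=0$ for $k\ge1$. Together with (2.11), they give $E^ZF_0-B_0Z_0\preceq\sqrt n\beta^2=B_0^2/\sqrt n$. The term $(1-\rho)B_0Z_0$ obeys the same bound, and (2.12) follows.

**Step 4: the fluctuation of $F$ given $Z$.** We apply Lemma 2.1 conditionally on $Z$, with $\zeta_j=(\epsilon_j,\epsilon_j')$. Let $J_y$ be the difference matrix of $y$. Its diagonal has norm $\preceq\beta$, by the argument for (2.11).

If $i$ and $j$ are at cyclic distance $k$ with $1\le k<M$, then resampling $\zeta_j$ adds $\eta_j$ to $V_{ik}$. By Taylor's formula,

$$(J_y)_{ij}=\tfrac12\delta_i^2\operatorname{sech}^2(\lambda_i/2)\cdot\beta_kZ_k\cdot\eta_j+O\big((\epsilon^*)^9(1+\|Z\|_\infty^2)\beta_k^2\big).$$

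All other entries vanish. The leading terms form the product of a diagonal matrix, a circulant with entries $\beta_kZ_k$, and another diagonal matrix. The eigenvalues of the circulant are centered normal with variances at most $4\sum_k\beta_k^2$, so the product has norm $\preceq\beta$. The largest absolute row and column sums of the remainder are $\preceq\beta^2$. Hence $\|J_y\|\preceq\beta$.

Let $\bar y=E^Zy_i$ and $y_i^\circ=y_i-\bar y$. Since $w([\,\cdot\,])\preceq\sqrt n$, Lemma 2.1(a) yields

$$[y^\circ]\preceq\sqrt n\,\beta.\tag{2.13}$$

With $\bar\epsilon=n^{-1}\sum_i\epsilon_i$ and $\mathbf 1_+=(0,1,\dots,1)'$, decompose

$$F=F^\circ+\sqrt n\,\bar y\,\bar\epsilon\,\mathbf 1_+,\qquad F_0^\circ=F_0,\quad F_k^\circ=\Gamma(y^\circ,\epsilon)_k\quad(k\ge1).$$

Then $E^ZF^\circ=E^ZF$. Apart from row $0$, the $j$th column of the difference matrix of $F^\circ$ is

$$\Gamma(\epsilon,J_ye_j)+\eta_j\Gamma(y^\circ,e_j)+\eta_j\Gamma(e_j,J_ye_j).$$

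By (2.7), the three corresponding matrices have norms at most

$$n^{-1/2}[\epsilon]\,\|J_y\|,\qquad2\epsilon^*n^{-1/2}[y^\circ],\qquad2\epsilon^*\|J_y\|.$$

The third bound is obtained through the Frobenius norm, using $[e_j]=1$. Row $0$ has length at most $C\epsilon^*(\|J_y\|+\max_i|y_i|)$. All these quantities are $\preceq\beta$. By Lemma 2.1(a), every seminorm $N'$ satisfies

$$N'(F^\circ-E^ZF^\circ)\preceq\beta\,w(N').\tag{2.14}$$

**Step 5: conclusion.** The multiple of $\mathbf 1_+$, which can be large for skewed innovations, is cancelled by a control variate. Let

$$\Xi=n^{-1/2}\sum_i(\bar\epsilon-\epsilon_i/n)(\delta_i+y_i).$$

Since $\bar\epsilon-\epsilon_i/n$ does not involve $\epsilon_i$, (2.9) gives $E(\Xi\mid U_t)=0$. By (2.13),

$$\Xi^\circ:=\Xi-\sqrt n\,\bar y\,\bar\epsilon=\frac{\bar\epsilon}{\sqrt n}\sum_i(\delta_i+y_i^\circ)-n^{-3/2}\sum_i\epsilon_i(\delta_i+y_i)\preceq n^{-1/2}.$$

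In view of (2.6), (2.10) and (2.12), the first part of (2.8) holds for

$$\Psi_t=\frac{RS^2}{2t}(BZ-F+\Xi\mathbf 1_+)=\frac{RS^2}{2t}\Big\{(1-\rho)BZ-(F^\circ-E^ZF^\circ)-B^2r+\Xi^\circ\mathbf 1_+\Big\}.$$

On the coordinates $k<m$, the entries of $RS^2B=R^2S$ and of $RS^2$ are at most $\sqrt{mt}$. Since $\beta\sqrt{mt}=\sqrt{m/n}$, the first two terms satisfy the bound in (2.8), by (2.3) and (2.14).

The entries of $RS^2B^2=R^3$ and of $RS^2$ are at most $1$. So the last two terms, restricted to $k<m$, have Euclidean norm $\preceq t^{-1}\sqrt{m/n}$. The second inequality in (2.3) completes the proof. ∎

The next lemma estimates the contribution of a pair of scales. Put $I_m=\{j:\lfloor m/2\rfloor\le j<m\}$.

**Lemma 2.2.** *Let $m\le m'$. Take maxima over at most $d^2$ pairs $(a,b)$ with $|a|,|b|\le1$, where $a$ is supported in $[0,m)$ and $b$ in $I_{m'}$.*

(i) $\max|G(a,b)|\preceq_{m'}\sqrt{m'\wedge pm}$.

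(ii) *If $m\le8\ell$ and $\ell\le8m'$, then $\max|D_\ell(a,b)|\preceq_{m'}\sqrt{\ell(m'\wedge pm)}$. If also $m'\le20\ell$, this maximum has standard deviation $\preceq_{m'}\sqrt{\ell m}$.*

(iii) *If $\ell\le m$, then $\max|D_\ell(a,b)|\preceq_{m'}\sqrt{(m\wedge p\ell)(m'\wedge p\ell)}$.*

*Proof.* We omit the subscript $m'$.

(i) We have $G(a,b)=a'Tb$ for a Gaussian Toeplitz matrix $T$ of order $m'$. Its norm is at most the largest modulus of its symbol, which is $\preceq\sqrt{m'}$ by (2.5). Moreover, each $G(a,b)$ has variance at most $Cm$ by (2.2), which gives the bound $\sqrt{pm}$.

(ii) Write $|x|_\ell^2=\sum_{i=1}^\ell x_i^2$. Parseval's identity and (2.5) give

$$\max|a*\epsilon|_\ell\preceq\sqrt{\ell+m},\qquad\max|b*\epsilon|_\ell\preceq\sqrt{\ell+m'}.\tag{2.15}$$

The bound $\sqrt{\ell m'}$ follows by the Cauchy–Schwarz inequality.

With $A$ as in Section 2.1, resampling $\epsilon_s$ changes $D_\ell(a,b)$ by $\eta_s(A\epsilon+A'\epsilon)_s+\eta_s^2A_{ss}$. The vector $(A_{ss})_s$ has length at most $\sqrt\ell$. Since $\|a\|_1\le\sqrt m$, we have, simultaneously for all pairs,

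$$|A'\epsilon|\le\sup_\omega\Big|\sum_{i=1}^\ell(a*\epsilon)_ie^{\mathrm ii\omega}\Big|\le\sqrt m\max_{j<m}\sup_\omega\Big|\sum_{i=1}^\ell\epsilon_{i-j}e^{\mathrm ii\omega}\Big|\preceq\sqrt{m\ell}$$

and $|A\epsilon|\le\sqrt m\,|b*\epsilon|_\ell\preceq\sqrt{m(\ell+m')}$.

If $m'\le20\ell$, the difference matrix thus satisfies $\max_k|J_{k\cdot}|\preceq\sqrt{m\ell}$, and Lemma 2.1(b) gives the bound $\sqrt{pm\ell}$. Resampling $\epsilon_s$ lowers the maximum by at most $|J_{k^*s}|$, where $k^*$ is a maximizing pair. By the Efron–Stein inequality, the variance of the maximum is therefore at most $E\max_k|J_{k\cdot}|^2$.

If $m'>20\ell$, then on $[1,\ell]$ the series $a*\epsilon$ involves only $\epsilon_s$ with $s>-8\ell$, and $b*\epsilon$ only those with $s\le-9\ell$. Given the former, $D_\ell(a,b)$ is a centered linear form in the latter with coefficient vector $A'\epsilon$. Lemma 2.1(b), applied conditionally, again gives $\sqrt{pm\ell}$.

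(iii) By Lemma 2.1(b), $\max|(a*\epsilon)_i|\preceq\sqrt p$ for each $i$. Together with (2.15), this gives $\max|a*\epsilon|_\ell\preceq\sqrt{m\wedge p\ell}$, and likewise for $b$. Apply the Cauchy–Schwarz inequality. The centering is at most $\ell$ and is absorbed. ∎

*Proof of Theorem 2.2.* From now on $m,m'$ run over the powers of two. Let $c^{(\nu)}_{[m]}$ be the restriction of $c^{(\nu)}$ to $I_m$, so that $|c_{[m]}^{(\nu)}|\le Cm^{1/2-\alpha}$. Expand the entries $D_\ell(c^{(\nu)},c^{(\mu)})$ and $G(c^{(\nu)},c^{(\mu)})$ bilinearly. Let the matrices $\mathbf D_\ell^{[m']}$ and $\mathbf G^{[m']}$ collect the terms whose larger scale is $m'$. The expansions converge in $L_1$, by (2.1) and the square summability of the filters.

Let $M$ be the largest power of two with $M\le n/2$. For $m'\le M$ we have $\mathbf G^{[m']}=\mathcal L_{m'}(g)$, where $\mathcal L_{m'}$ is linear and depends only on the coordinates $k<m'$.

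If the innovations are replaced by the periodic extension of $\epsilon_1,\dots,\epsilon_n$, then $n^{-1/2}\mathbf D_n^{[m']}$ becomes exactly $\mathcal L_{m'}(X)$. Only the summands with $i\le m'$ can be affected, and they involve fewer than $n$ consecutive indices. Hence $\mathbf D_n^{[m']}-\sqrt n\,\mathcal L_{m'}(X)$ is a difference of two matrices, each with the law of $\mathbf D_{m'}^{[m']}$.

For any matrix norm $\|\cdot\|_\bullet$, apply Theorem 2.1 with $N_{m'}=\|\mathcal L_{m'}(\cdot)\|_\bullet$. Extend the coupling to the full sequences $(\epsilon_i)$ and $(g_k)$ by the gluing lemma. We obtain

$$\begin{aligned}E\|\mathbf Q_n-\mathbf G\|_\bullet\le{}&\sum_{m'\le M}\Big\{K(\log n)^K\sqrt{\tfrac{m'}n}\,E\|\mathbf G^{[m']}\|_\bullet+\tfrac2{\sqrt n}E\|\mathbf D_{m'}^{[m']}\|_\bullet\Big\}\\&+\sum_{m'>M}\Big\{E\|\mathbf G^{[m']}\|_\bullet+\tfrac1{\sqrt n}E\|\mathbf D_n^{[m']}\|_\bullet\Big\}.\end{aligned}\tag{2.16}$$

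Now take the maximum norm. Splitting the sum at $m=m'/p$ shows that

$$\sum_{m\le m'}(mm')^{1/2-\alpha}\sqrt{m'\wedge pm}\le C\psi(m'),\qquad\psi(x)=x^{1-\alpha}\wedge p^{\alpha-1/2}x^{-\theta}.$$

Set aside the terms of $\mathbf D_n^{[m']}$ in which both scales exceed $n$. By Lemma 2.2(i) and (ii), the rest of (2.16) is at most

$$K(\log n)^K\sum_{m'}(\log3m')^K\,\psi(m')\min\big(1,\sqrt{m'/n}\big).$$

Since $0<\theta<1/2$, the second bound in $\psi$ shows that the sum is at most $C(\log n)^Kp^{\alpha-1/2}n^{-\theta}$. Even without the last factor, it is at most $C(\log3p)^Kp^{1-\alpha}$, as is seen by splitting at $m'=p$. Because $p^{\alpha-1/2}n^{-\theta}=p^{1-\alpha}(p/n)^\theta$, this gives the first term of the theorem. It also shows that

$$E\|\mathbf G\|_{\max}\le K(\log3p)^Kp^{1-\alpha}.\tag{2.17}$$

By Lemma 2.2(iii), the terms set aside contribute at most

$$\frac K{\sqrt n}\Big(\sum_{m>n}(\log3m)^Km^{1/2-\alpha}\sqrt{m\wedge pn}\Big)^2\le C(\log np)^{2K}\frac{(pn)^{2-2\alpha}}{\sqrt n},$$

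which is the second term. ∎

**Remark 2.2.** The constraint on $d$ is caused by long memory. If (A) holds with an exponent $\alpha>1$, the same proof, using only the bounds of Lemma 2.2 that do not involve $p$, gives $\Delta_n\le K(\log n)^Kn^{-\min(\alpha-1,1/2)}$ for every $d$.

*Proof of Theorem 2.3.* By (1.1) and Markov's inequality, the difference of the probabilities is at most

$$\Delta_n/x+P\big(|\max_j(\mathbf v_j'\mathbf G\mathbf w_j-t_j)|\le x\big)$$

for every $x>0$. The projected filters obey (A), so $\mathbf v_j'\mathbf G\mathbf w_j=\langle u_j,g\rangle$ with $u_j$ satisfying (2.1). Hence there is $k_0$, depending only on $\sigma$, $\theta$ and $\kappa$, such that the first $k_0$ coordinates of every $u_j$ have Euclidean norm at least $\sigma/2$.

Condition on $(g_k)_{k\ge k_0}$. The event above then forces $(g_k)_{k<k_0}$ to lie within distance $4x/\sigma$ of the boundary of the convex set $\{\max_j(\langle u_j,g\rangle-t_j)\le x\}\subset\mathbb R^{k_0}$. Such a neighborhood has Gaussian measure at most $C(k_0)x/\sigma$, uniformly over convex sets [2, §3]. Choose $x=\sqrt{\Delta_n}$. ∎

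## 3. Sharpness of the dimension constraints

### 3.1. Lower bounds

The following results hold for each innovation law satisfying (B), including the normal law. Suprema are taken over all arrays of $d$ filters obeying (A).

**Theorem 3.1.** *There is $n_0$ such that for $n\ge n_0$ and $3\le d\le e^n$,*

$$c\,p^\tau n^{-\theta}\le\sup\Delta_n\le K(\log n)^Kp^\tau n^{-\theta}.$$

Above the threshold, the approximation fails even for the distribution of the maximal deviation.

**Theorem 3.2.** *Suppose that $n^{-\gamma}\log d_n\to\infty$. Then there are filters obeying (A) for which the variances of all entries of $\mathbf G$ are bounded away from zero and*

$$\sup_t\big|P(\|\mathbf Q_n\|_{\max}\le t)-P(\|\mathbf G\|_{\max}\le t)\big|\to1.$$

Consistency survives much longer.

**Theorem 3.3.** *Let $\mathcal R=p^{1-\alpha}n^{-1/2}+p^{2-2\alpha}n^{1-2\alpha}$. For all $n,d\ge3$,*

$$c\,\mathcal R\le\sup E\|\widehat{\boldsymbol\Sigma}_n-\boldsymbol\Sigma_n\|_{\max}\le K(\log np)^K\,\mathcal R.$$

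Thus the worst-case error tends to zero up to $\log d=n^{(2\alpha-1)/(2-2\alpha)}$, apart from a logarithmic factor, and not beyond. This exponent exceeds $1$.

### 3.2. Proofs

We use two families, each of at most $2^q+1$ filters. Filters are repeated to reach dimension $d$.

**Lemma 3.1.** *Let $n\ge n_0$, $1\le q\le n$, $m=\lfloor n/q\rfloor$ and $a=m^{-\alpha}1_{[0,m)}$. There is a set $\mathcal B$ of at most $2^q$ filters obeying (A) and supported in $I_{4n}$ such that*

$$E\max_{b\in\mathcal B}|G(a,b)|-E\max_{b\in\mathcal B}|Q(a,b)|\ge c\,q^{\alpha-1/2}n^{-\theta}.$$

*Proof.* For $0\le l<q$ let $b_l$ be the indicator of $[2n+2lm,\,2n+(2l+1)m)$. Put $v^2=\sum_{|h|<m}(m-|h|)^2\in[2m^3/3,m^3]$ and

$$\xi_l=Q(1_{[0,m)},b_l)/v,\qquad\chi_l=G(1_{[0,m)},b_l)/v.$$

The $\chi_l$ involve disjoint sets of lags, so $\chi$ is a standard normal vector. With $P_i=\sum_{j<m}\epsilon_{i-j}$,

$$\xi_l=\frac1{v\sqrt n}\sum_{i=1}^nP_iP_{i-2n-2lm}.$$

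The first factors depend on $x=(\epsilon_s)_{-n<s\le n}$ and the second on $y=(\epsilon_t)_{-4n<t\le-n}$. Since $P$ has autocovariance $(m-|h|)_+$, the $\xi_l$ are uncorrelated with variances at most $1$.

Let $\mathbf H$ be the orthogonal Hartley matrix, $H_{kl}=q^{-1/2}(\cos+\sin)(2\pi kl/q)$, and let $\varpi=\sqrt{2/\pi}$. We claim that there is an absolute constant $c_0\in(0,1)$ such that, for $n\ge n_0$ and every row $h$ of $\mathbf H$,

$$E|\langle h,\xi\rangle|\le\varpi-4c_0.\tag{3.1}$$

Write $\langle h,\xi\rangle=x'Ay$, so that $\|A\|_F\le1$. A pair $(s,t)$ occurs for at most one $l$ and at most $m$ values of $i$. Hence $|A_{st}|\le m\sqrt{2/q}/(v\sqrt n)\le C/n$.

Let $\phi\in[-\pi,\pi]$ be the frequency of the row $h$. From $h_l=q^{-1/2}\operatorname{Re}\{(1-\mathrm i)e^{\mathrm i\phi l}\}$ and $|h|=1$ we get $|\sum_lh_le^{\mathrm i\phi l}|\ge\sqrt{q/2}$. For $\omega=\phi/(2m)$ we also have $|\sum_{j<m}e^{\mathrm i\omega j}|\ge m/\sqrt2$. Substituting $x_s=e^{\mathrm i\omega s}$ and $y_t=e^{-\mathrm i\omega t}$, and using $mq\ge n/2$, gives

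$$\sqrt6\,n\|A\|\ge|x'Ay|\ge\frac{\sqrt n}v\cdot\frac{m^2}2\sqrt{\frac q2}\ge\frac n4.$$

Thus $\|A\|\ge1/10$.

Suppose first that the innovations are normal. Let $s_1\ge s_2\ge\dots$ be the singular values of $A$. Conditioning on $x$ and using Jensen's inequality,

$$E|x'Ay|=\varpi E\Big(\sum_js_j^2Z_j^2\Big)^{1/2}\le\varpi E\big(1+s_1^2(Z_1^2-1)\big)^{1/2}.$$

The last expectation is continuous in $s_1$ and strictly below $1$ on $[1/10,1]$. So the right side is at most $\varpi-5c_0$ for a suitable $c_0$.

For general innovations we use Lindeberg's replacement argument for multilinear forms [12, 14]. Approximate $|z|$ by $(z^2+u^2)^{1/2}$, whose third derivative is $O(u^{-2})$, and replace the $5n$ variables by normal ones in turn. The form is affine in each variable, with a slope that is independent of that variable and has third absolute moment $O(n^{-3/2})$. The total error is $O(u+u^{-2}n^{-1/2})$. Taking $u=n^{-1/6}$ proves (3.1).

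We now turn (3.1) into admissible filters. Let $R=2c_0^{-3/2}$. For $s\in\{\pm1\}^q$ let $u(s)$ be the vector $\mathbf H's$ with its entries clipped to $[-R,R]$. Call $s$ *good* if $|u(s)-\mathbf H's|\le c_0\sqrt q$. For uniformly distributed $s$,

$$E|u(s)-\mathbf H's|^2\le R^{-2}\sum_lE(\mathbf H's)_l^4\le3q/R^2,$$

so $s$ is good with probability at least $1-c_0$. The function $T(z)=\max_{s\text{ good}}|\langle u(s),z\rangle|$ satisfies

$$\|\mathbf Hz\|_1\,1\{\operatorname{sign}(\mathbf Hz)\text{ good}\}-c_0\sqrt q\,|z|\le T(z)\le\|\mathbf Hz\|_1+c_0\sqrt q\,|z|.$$

By (3.1), $ET(\xi)\le(\varpi-3c_0)q$. The signs of $\mathbf H\chi$ are uniform and independent of its moduli, so $ET(\chi)\ge(\varpi-2c_0)q$.

Let $\mathcal B$ consist of the filters $(4n)^{-\alpha}R^{-1}\sum_lu_l(s)b_l$ with $s$ good. The difference in the lemma is then at least $(4nm)^{-\alpha}R^{-1}v\,c_0q\ge c\,q^{\alpha-1/2}n^{-\theta}$. ∎

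**Lemma 3.2.** *There is $q_0$ with the following property. For $q\ge q_0$ and every $n$, there is a set $\mathcal B$ of $2^q$ filters obeying (A) and supported in $I_{4qn}$ such that*

$$P\Big(\max_{b\in\mathcal B}Q(b,b)\ge c\,q^{2-2\alpha}n^{-\theta}\Big)\ge1-\frac Cq,\qquad\max_{b,b'\in\mathcal B}|G(b,b')|\preceq_q(qn)^{-\theta}.$$

*Proof.* For $0\le l<q$ let $b_l$ be the indicator of $[2qn+2ln,\,2qn+(2l+1)n)$. For $s\in\{\pm1\}^q$ put $b^s=(4qn)^{-\alpha}\sum_ls_lb_l$.

The sample means $T_l=n^{-1}\sum_{i=1}^n(b_l*\epsilon)_i$ involve disjoint sets of innovations and are i.i.d. They satisfy $2n/3\le ET_l^2\le n$ and $ET_l^4\le Cn^2$, so $E|T_l|\ge c\sqrt n$ by Hölder's inequality. Choose $s_l=\operatorname{sign}T_l$. Since a mean square is at least the squared mean,

$$\max_sQ(b^s,b^s)\ge\sqrt n\,(4qn)^{-2\alpha}\Big\{\Big(\sum_l|T_l|\Big)^2-qn\Big\}.$$

Chebyshev's inequality gives the first assertion.

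Next, $G(b_l,b_{l'})$ depends only on $h=|l-l'|$ and involves only the $g_k$ with $|k-2hn|<n$. For distinct $h$ these variables are independent, with variances at most $Cn^3$. By (2.5), the Toeplitz matrix $(G(b_l,b_{l'}))_{l,l'}$ has norm $\preceq_q\sqrt{qn^3}$. Multiplying by $q(4qn)^{-2\alpha}$ gives the second assertion. ∎

*Proof of Theorem 3.1.* The upper bound is Theorem 2.2. Take $q=\lfloor p\rfloor$, so that $2^q+1\le d$. A maximum of moduli of selected entries is $1$-Lipschitz for $\|\cdot\|_{\max}$. Lemma 3.1 therefore gives $\sup\Delta_n\ge cp^{\alpha-1/2}n^{-\theta}$. If $q$ exceeds a sufficiently large constant, Lemma 3.2 gives $\sup\Delta_n\ge cp^{2-2\alpha}n^{-\theta}$. For bounded $q$ the two bounds have the same order. ∎

*Proof of Theorem 3.2.* Choose integers $q\le\min(\log d_n,\,n^\gamma\log n)$ with $q/n^\gamma\to\infty$. Then $r_n=q^\tau n^{-\theta}\to\infty$ and $r_n\le\log n$.

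Take the family $\{a\}\cup\mathcal B$ of Lemma 3.1 if $\alpha\ge5/6$, and the family $\mathcal B$ of Lemma 3.2 otherwise. With $f=e_0+2^{-\alpha}e_1$, replace each filter $b$ of the family by $(f+b)/2$, which obeys (A). The original filters have Euclidean norms tending uniformly to zero. Hence the coefficient of $g_1$ in every entry of $\mathbf G$ tends to $2^{-1-\alpha}$, and the variances are bounded away from zero for large $n$. Below, Lemma 2.2 is applied with $2^q+1$ in place of $d$.

Let $\alpha\ge5/6$. The variables $Q(f,f)$, $Q(f,a)$ and $Q(a,a)$ are $O_P(1)$. By Lemma 2.2,

$$\max_{b\in\mathcal B}|Q(f,b)|\preceq\sqrt q\,n^{1/2-\alpha}=r_n(q/n)^{1-\alpha},\qquad\max_{b,b'\in\mathcal B}|Q(b,b')|\preceq n^{-\theta}.$$

Both bounds decay polynomially, because $\gamma<1$. By Lemma 2.2(ii), the standard deviation of $\max_{b}|Q(a,b)|$ is $\preceq m^{1-\alpha}n^{1/2-\alpha}\le r_n/\sqrt q$, which decays polynomially too. Therefore

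$$\|\mathbf Q_n\|_{\max}=\tfrac14E\max_{b\in\mathcal B}|Q(a,b)|+O_P(1).$$

The same holds with $G$ in place of $Q$, by Lemma 2.2(i), (2.2) and Gaussian concentration. By Lemma 3.1 the two centerings differ by at least $cr_n\to\infty$. Take $t$ halfway between them.

Let $\alpha<5/6$. By Lemma 2.2, the maxima of $|Q(f,b)|$ and $|G(f,b)|$ over $\mathcal B$ are $\preceq\sqrt q\,(qn)^{1/2-\alpha}=n^{-1/4}\sqrt{r_n}$. Lemma 3.2 now shows that $\|\mathbf G\|_{\max}=O_P(1)$, whereas $\|\mathbf Q_n\|_{\max}\to\infty$ in probability. ∎

*Proof of Theorem 3.3.* The upper bound follows from Theorem 2.2 and (2.17).

For the lower bound let $q=\lfloor p\rfloor$, and take the filters $e_0$ and $\sum_{k=1}^qs_k(k+1)^{-\alpha}e_k$ with $s\in\{\pm1\}^q$. Then

$$\|\mathbf Q_n\|_{\max}\ge\sum_{k=1}^q(k+1)^{-\alpha}|Q(e_0,e_k)|.$$

Each $Q(e_0,e_k)$ has variance $1$ and, by Burkholder's inequality, a bounded fourth moment. Hence $E\|\mathbf Q_n\|_{\max}\ge cp^{1-\alpha}$, which gives the first term of $\mathcal R$. The second term follows from Lemma 3.2 for large $q$. For bounded $q$ it is at most a constant times the first. ∎

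## 4. Trace norm and shrinkage estimation

### 4.1. Asymptotics in the trace norm

Let $\|\mathbf A\|_{tr}^*$ be the sum of the singular values of $\mathbf A$, divided by $d$. The trace asymptotics of [17] concern the difference of norms $\|\widehat{\boldsymbol\Sigma}_n\|_{tr}^*-\|\boldsymbol\Sigma_n\|_{tr}^*$, which is a single linear functional of $\mathbf Q_n$. The decomposition (2.16) controls the norm of the difference, and here the dimension plays no role. For Hilbert–Schmidt limit theorems for a fixed long-memory process, see Düker and Zoubouloglou [5].

**Theorem 4.1.** *For all $n,d\ge3$ we have $E\|\widehat{\boldsymbol\Sigma}_n-\boldsymbol\Sigma_n\|_{tr}^*\le Cn^{-1/2}$, and there is a coupling with*

$$E\|\mathbf Q_n-\mathbf G\|_{tr}^*\le K(\log n)^Kn^{-\theta}.$$

### 4.2. Shrinkage with data-dependent projections

For $0\le W\le1$ let $\mathbf A^s(W)=(1-W)\mathbf A+Wd^{-1}\operatorname{tr}(\mathbf A)\mathbf I$. Then $\widehat{\boldsymbol\Sigma}_n^s(W)$ is the shrinkage estimator of Ledoit and Wolf [6]. The approximation in [17] is uniform in $W$ for a given pair of weighting vectors. We can let the vectors vary as well.

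**Theorem 4.2.** *In every coupling,*

$$\sup_{0\le W\le1}\ \sup_{\|\mathbf v\|_1,\|\mathbf w\|_1\le1}\big|\sqrt n\,\mathbf v'\{\widehat{\boldsymbol\Sigma}_n^s(W)-\boldsymbol\Sigma_n^s(W)\}\mathbf w-\mathbf v'\mathbf G^s(W)\mathbf w\big|=\|\mathbf Q_n-\mathbf G\|_{\max}.$$

*Consequently, the left side can be made $o_P(1)$ if $\log d\le n^\gamma(\log n)^{-K_0}$. If $n^{-\gamma}\log d\to\infty$, there are filters obeying (A) for which no coupling achieves this.*

### 4.3. Proofs

*Proof of Theorem 4.1.* For powers of two $m\le m'$, the matrix $(D_\ell(c_{[m]}^{(\nu)},c_{[m']}^{(\mu)}))_{\nu,\mu}$ is the product of

$$\mathbf C=(c_j^{(\nu)})_{\nu\le d,\,j\in I_m}\quad\text{and}\quad\mathbf E=\big(D_\ell(e_j,c_{[m']}^{(\mu)})\big)_{j\in I_m,\,\mu\le d}.$$

By (A) and (2.2), $\|\mathbf C\|_F^2\le Cdm^{1-2\alpha}$ and $E\|\mathbf E\|_F^2\le C\ell dm\,(m')^{1-2\alpha}$. Hence

$$E\|\mathbf C\mathbf E\|_{tr}^*\le d^{-1}\|\mathbf C\|_F\,E\|\mathbf E\|_F\le C\sqrt\ell\,m^{1-\alpha}(m')^{1/2-\alpha}.$$

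Summing over $m\le m'$, and including the transposed terms, gives $E\|\mathbf D_\ell^{[m']}\|_{tr}^*\le C\sqrt\ell\,(m')^{-\theta}$. In the same way, $E\|\mathbf G^{[m']}\|_{tr}^*\le C(m')^{-\theta}$. Summing over $m'$ with $\ell=n$ proves the first claim. The second follows from (2.16), since

$$\sum_{m'}(m')^{-\theta}\min\big(1,\sqrt{m'/n}\big)\le Cn^{-\theta}.\qquad∎$$

*Proof of Theorem 4.2.* The map $\mathbf A\mapsto\mathbf A^s(W)$ is linear, does not increase $\|\cdot\|_{\max}$, and is the identity for $W=0$. Together with (1.1), this proves the equality, and Theorem 2.2 gives the positive assertion. For the filters in the proof of Theorem 3.2, $\big|\|\mathbf Q_n\|_{\max}-\|\mathbf G\|_{\max}\big|\to\infty$ in probability under every coupling. ∎
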